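# Excess Demand up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debreu's decomposition of an arbitrary excess demand function holds for prices bounded away from zero. We study it on the whole open simplex, for $\ell$ goods, positive endowments, and continuous functions which are bounded below and satisfy the Walras identity. With continuous, convex and monotone preferences, $\ell$ consumers generate any such function. With strictly convex preferences and $\ell\ge3$, this fails even under the usual boundary condition and with a continuum of consumers. For these preferences, we find the weakest condition on the set of exploding goods which restores the decomposition. We also give an axiom which characterizes the excess demands of countable economies, up to a price-dependent factor in $(0,1]$. For $\ell\ge4$, the number of consumers required has no bound in terms of $\ell$.

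**AMS Classification.** 91B50, 91B42, 90C33

The Sonnenschein-Mantel-Debreu theorem ([11], [6], [4]) says that individual rationality imposes no structure on the general equilibrium problem, as long as prices stay away from zero. Let $\Delta$ be the unit simplex of $R^\ell$ ($\ell\ge2$), $P=\{p\in\Delta;\ p\gg0\}$ and $P_\varepsilon=\{p\in\Delta;\ \min_ip_i\ge\varepsilon\}$.

**Debreu's Theorem.** *Let $z:P\to R^\ell$ be continuous and satisfy the Walras identity $p\cdot z(p)=0$. For any $\varepsilon>0$, there exist $\ell$ consumers with continuous, monotone and strictly convex preferences whose excess demands add up to $z$ on $P_\varepsilon$.*

Bidard ([1]) gives a nonlinear complementarity problem the form of an equilibrium problem, solves it on a truncated simplex, and lets the truncation vanish. The outcome is decided as $\varepsilon$ tends to zero. Debreu's theorem is silent on that limit, because its economy changes with $\varepsilon$. We ask whether a single economy can serve for all positive prices.

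Let $\mathbf 1=(1,\dots,1)$, $\|x\|=\sum_i|x_i|$ and $\Pi_px=x-(p\cdot x)\mathbf 1$. The Euclidean norm is $|x|$, and $x^+,x^-\ge0$ are the positive and negative parts of $x$. We write $p\to\partial$ for $\min_ip_i\to0$. Let $\mathcal Z$ be the set of continuous functions $z:P\to R^\ell$ which satisfy the Walras identity and are bounded below. If $z\ge-b\mathbf 1$, then $p_iz_i(p)\le b$, so that $z_i$ can explode only when $p_i$ vanishes. The function $z$ is *proper* if $\|z(p)\|\to\infty$ when $p\to\partial$. We shall use the inequality

$$q\cdot y\ge\varepsilon\|y+b\mathbf 1\|-b\qquad(q\in P_\varepsilon,\ y\ge-b\mathbf 1)\tag{1}$$

A *consumer* has an endowment $\omega\gg0$ and a continuous quasiconcave utility $u$ on $R^\ell_+$. We require that $x'\gg x$ imply $u(x')>u(x)$, and that demand be unique at each $p\in P$. The consumer is *strict* if $u$ is strictly quasiconcave, in which case $u$ is strictly increasing in each good. A consumer's excess demand $\zeta$ belongs to $\mathcal Z$, and it is proper if the consumer is strict ([8], Proposition 17.B.2). If $q\cdot\zeta(p)<0$, the consumer is better off at $q$ than at $p$, whence the weak axiom

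$$q\cdot\zeta(p)<0\ \Rightarrow\ p\cdot\zeta(q)>0\tag{2}$$

An *economy* is a measure space of consumers with measurable demands and an integrable endowment. Its excess demand is the integral of theirs. Finite and countable economies correspond to the counting measure.

Several authors have approached the boundary. McFadden, Mas-Colell, Mantel and Richter ([9]) decompose functions bounded below at all positive prices, with a notion of rationality which does not require continuous preferences. Mas-Colell ([7]) reproduces a function on $P_\varepsilon$ together with its equilibrium set. Wong ([12]) treats larger price sets, including the closed simplex. Castro and Gothen ([3]) observe that properness is not the only constraint on $P$, and decompose an open class of functions by rescaling $\ell$ Cobb-Douglas excess demands.

Theorem 1 shows that every element of $\mathcal Z$ is generated by $\ell$ consumers. For strict consumers, the textbook properties ($z\in\mathcal Z$ and $z$ proper) turn out to be insufficient when $\ell\ge3$. Theorem 2 determines the patterns of explosion under which anything goes. Theorem 3 identifies the missing axiom, for countable economies and up to a scalar factor. Theorem 4 shows that, for $\ell\ge4$, the boundary can force arbitrarily many strict consumers.

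We first need an integrability result on the whole of $P$. Consider the following relation between $\zeta$ and a continuous function $v:P\to R$:

$$q\ne p\ \text{ and }\ q\cdot\zeta(p)\le0\quad\text{imply}\quad v(q)>v(p)\tag{3}$$

It is preserved when $\zeta$ is multiplied by a positive function. It holds if $v$ is differentiable and strictly convex and $\zeta(p)=-\Pi_p\nabla v(p)$. The utility is built below from a benefit function in the sense of [5].

**Lemma 1** *Let $\zeta\in\mathcal Z$ and $v$ satisfy (3), and let $\omega\gg0$ be such that $\zeta\ge-\omega$.*

*(i) If $\zeta$ is proper, it is the excess demand of a strict consumer with endowment $\omega$.*

*(ii) Assume that $v$ is bounded. Assume also that, whenever $p^k\to\partial$ and $(\zeta(p^k),v(p^k))\to(y,s)$, we have $q\cdot y>0$ for any $q\in P$ with $v(q)\le s$, and for any $q$ in the closure of a set $\{v\le t\}$ with $t<s$. Then $\zeta$ is the excess demand of a consumer with endowment $\omega$.*

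**Proof.** In case (i), replace $v$ by $\arctan v$. The limit condition in (ii) is then void. We may therefore assume the hypotheses of (ii), with $\inf v=0$.

If $p$ lies strictly between $q$ and $q'$, one of $q\cdot\zeta(p)$ and $q'\cdot\zeta(p)$ is nonpositive, so $v$ is strictly quasiconvex. Let $C_t$ be the closure of $\{v\le t\}$ for $t>0$, and let $C_t=\bigcap_{s>0}C_s$ for $t\le0$. These nonempty compact convex sets depend continuously on $t$. Indeed, let $t>0$ and $v(p^0)<t$. If $q\in\bigcap_{s>t}C_s$, then $v\le t$, hence $v<t$, on the open segment between $q$ and $p^0$. Moreover

$$q\cdot\zeta(p)>0\qquad\text{for }q\in C_{v(p)},\ q\ne p\tag{4}$$

for otherwise the midpoint of $p$ and $q$ would contradict (3). Let $\Gamma$ be the closure of $\{(\zeta(p),v(p));\ p\in P\}$. By (4) and the limit condition, any $(y,s)\in\Gamma$ satisfies

$$q\cdot y>0\ \text{ if }q\in C_t,\ 0<t<s;\qquad p\cdot y>0\ \text{ if }p\in P,\ v(p)\le s,\ y\ne\zeta(p)\tag{5}$$

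Enumerate the rational triples $(q_k,a_k,s_k)\in P\times R\times R$ such that $q_k\cdot\zeta(p)\ge a_k$ whenever $v(p)>s_k$. Put

$$A(y,t)=\min_{q\in C_t}q\cdot y+t^-,\qquad D(y,t)=\sum_kc_k\,(t-s_k)^+\big((a_k-q_k\cdot y)^+\big)^2$$

where the $c_k>0$ are small enough for the series to converge locally uniformly. We claim that

$(*)$ *if $D(y,t)=0$, then $y$ is at least equal to a convex combination of vectors $y^j$ with $(y^j,s^j)\in\Gamma$ and $s^j\ge t$.*

For any rational $s<t$, the vector $y$ lies in the closure of $\mathrm{conv}\{\zeta(p);\ v(p)>s\}+R^\ell_+$. Otherwise a nonnegative vector would separate them strictly. As $\zeta$ is bounded below, that vector could be increased slightly and taken rational and positive, and $D$ would have a positive term. By Carathéodory's theorem, $y+n^{-1}\mathbf 1$ is therefore at least equal to a convex combination of $\ell+1$ vectors $\zeta(p)$ with $v(p)>t-n^{-1}$. Pass to a subsequence. The vectors which tend to infinity have vanishing weights and a nonnegative contribution in the limit. This proves $(*)$.

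The function $B=A-D$ is continuous, concave and nondecreasing in $y$, and nonincreasing in $t$. It tends to $+\infty$ when $t\to-\infty$. It tends to $-\infty$ when $t\to+\infty$, since any $a_k$ is allowed for $s_k>\sup v$. Suppose that $B(y,\cdot)$ vanishes on an interval $[t,t']$ with $t<t'$. Then $A(y,\cdot)$ and $D(y,\cdot)$ are constant there. The second is strictly increasing wherever it is positive, so both vanish. The first is strictly decreasing on negative numbers, so $t\ge0$. But $(*)$ at $t'$ and (5) give $A(y,t'')>0$ for $t<t''<t'$, a contradiction.

Equation $B(y,u(y))=0$ thus defines a continuous quasiconcave function $u$ of the net trade $y$, and $y'\gg y$ implies $u(y')>u(y)$. By (4), $A$ vanishes at $(\zeta(p),v(p))$. So does $D$, hence $u(\zeta(p))=v(p)$. If $p\cdot y\le0$ and $u(y)\ge v(p)$, then $A(y,v(p))\le0$, hence $D(y,v(p))=0$. Then $(*)$ and (5) give $y=\zeta(p)$. This proves (ii).

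Let now $\zeta$ be proper. Suppose that $y$ lies strictly between $y'$ and $y''$, and that $t=u(y)\le\min(u(y'),u(y''))$. If $D(y,t)>0$, a slight increase of $q_k$ in a positive term provides a positive term with $q_k\cdot(y'-y'')\ne0$. That term is strictly convex near $y$ along the segment, so $B(y,t)>0$, which is false. Hence $D(y,t)=A(y,t)=0$, and $q\cdot y\le0$ for some $q\in C_t$. Here $\Gamma$ contains only the points $(\zeta(p),v(p))$, so $(*)$ and (4) give $q\in P$ and $y=\zeta(q)$. One of $y'$ and $y''$ is affordable at $q$, which contradicts the uniqueness of demand. ■

The next decomposition is a variant of those in [4] and [9]. The point is that the preferences are continuous and convex on the whole orthant.

**Theorem 1** *Any $z\in\mathcal Z$ is, on the whole of $P$, the excess demand of $\ell$ consumers.*

**Proof.** Let $z\ge-b\mathbf 1$ with $b>0$. Let $\kappa(p)=|p|+\mathbf 1\cdot p$, whose partial derivatives lie in $[1,2]$ on $\Delta$. Define

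$$v_i(p)=-\frac{p_i}{\kappa(p)},\qquad n^i(p)=e_i-\frac{p_i}{\kappa(p)}\nabla\kappa(p),\qquad\beta_i(p)=z_i(p)+2b\,\partial_i\kappa(p)$$

Euler's identity gives $p\cdot n^i(p)=0$ and $\sum_i\beta_in^i=z$. We have $\beta_i\ge b$ and $p_i\beta_i\le5b$. Thus $\zeta^i=\beta_in^i$ belongs to $\mathcal Z$, and $\zeta^i\ge-10b\mathbf 1$.

The functions $v_i$ and $n^i$ are continuous on $\Delta$, and $n^i$ never vanishes. By the Cauchy-Schwarz inequality,

$$q\cdot n^i(p)\ge\kappa(q)\big(v_i(p)-v_i(q)\big)\qquad(p,q\in\Delta)$$

The inequality is strict if $p_i>0$ and $q\ne p$, whence (3). A finite limit of $(\zeta^i,v_i)$ at the boundary has the form $(\beta n^i(p),v_i(p))$ with $p\in\Delta\setminus P$ and $\beta\ge b$. The same inequality, together with $n^i(p)=e_i$ when $p_i=0$, yields the limit condition of Lemma 1 (ii). ■

**Corollary 1** *Let $f:R^n_+\to R^n$ be continuous, and let $\overline f(x,t)=(f(x/t),-x\cdot f(x/t)/t)$ be the extension used in [1]. There exists an economy with $n+1$ goods and $n+1$ consumers whose excess supply is a positive multiple of $\overline f(x,t)$ at every positive price vector $(x,t)$.*

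**Proof.** Apply Theorem 1 to $z=-\overline f/(1+\|\overline f\|)$. ■

With strict consumers, the picture changes. Near the boundary all of them buy the exploding goods, and that agreement lets the weak axiom survive aggregation.

**Lemma 2** *Let $z$ be the excess demand of an economy of strict consumers. Let $d$ satisfy $\mathbf 1\cdot d=0$ and $d_j<0$ for all $j\ne i$. If $p^k\to\partial$, if $z_i(p^k)$ is bounded, and if $q^k=p^k+\delta_kd\in P$ with $\delta_k>0$, then*

$$\limsup_k\ q^k_i\ d\cdot z(q^k)\le0\tag{6}$$

*If the economy is finite, $d\cdot z(q^k)<0$ for $k$ large enough.*

**Proof.** Let $X_k$ be the set of consumers with $d\cdot\zeta(p^k)\ge0$. Any other consumer has $q^k\cdot\zeta(p^k)<0$. By (2), $p^k\cdot\zeta(q^k)>0$, that is, $d\cdot\zeta(q^k)<0$. Every consumer satisfies $q^k_i\,d\cdot\zeta(q^k)\le\|d\|\,\|\omega\|$. It therefore suffices to show that $\int_{X_k}\|\omega\|$ tends to zero.

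The integral of $\zeta_i(p^k)+\omega_i\ge0$ is at most a constant $c$. The consumers for whom that quantity exceeds $M\|\omega\|$ thus contribute at most $c/M$. By properness, a given consumer can belong to $X_k$ while that quantity is at most $M\|\omega\|$ for finitely many $k$ only. By dominated convergence, the upper limit of the integral is at most $c/M$, and $M$ is arbitrary. In a finite economy, each $\zeta_i(p^k)$ is bounded, so $X_k$ is eventually empty. ■

For $\ell\ge3$, consider the rational function $z=\Pi_px$ defined by

$$x_1(p)=\frac{(p_1-p_2)^2}{p_1(p_1+p_2)^2},\qquad x_j(p)=\frac1{10p_j}\quad(j\ge2)\tag{7}$$

As $p\cdot x$ is bounded, $z$ belongs to $\mathcal Z$, and it is proper. Let $p=(s,s,\dots)$, with equal remaining coordinates, and let

$$d=\Big(1,-\frac12,-\frac1{2\ell-4},\dots,-\frac1{2\ell-4}\Big),\qquad q=p+sd=(2s,s/2,\dots)$$

When $s\to0$, $z_1(p)$ is bounded, while $q_1\,d\cdot z(q)\to4/25$. By Lemma 2, no economy of strict consumers generates $z$, although $z$ has all the textbook properties.

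Which boundary condition would restore Debreu's conclusion? Say that $z'$ *explodes with* $z$ if, for any good $i$ and any sequence of prices, $z_i(p^k)\to\infty$ implies $z'_i(p^k)\to\infty$. Consider the conditions which only require certain goods to explode along certain sequences, at no prescribed rate. The next theorem finds the weakest one that works.

**Theorem 2** *For a proper function $z\in\mathcal Z$, the following are equivalent:*

*(a) for each $i$, $z_i(p)\to\infty$ when $p_i\to0$;*

*(b) any $z'\in\mathcal Z$ which explodes with $z$ is, on the whole of $P$, the excess demand of $\ell$ strict consumers;*

*(c) any such $z'$ is the excess demand of some economy of strict consumers.*

**Proof.** (a) $\Rightarrow$ (b). As $z'$ also satisfies (a), it suffices to decompose $z$. Choose $b$ with $z+b\mathbf 1\ge\mathbf 1$. By (a), there is a continuous, positive and strictly decreasing function $g$, tending to infinity at $0$, such that $2g(p_i)\le z_i(p)+b$ for all $i$ and $p$. Let $\gamma(p)=(g(p_1),\dots,g(p_\ell))$, so that $p\cdot\gamma\le b/2$. Let $G$ be a primitive of $g$, and put

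$$v_i=-b\log p_i-\sum_jG(p_j),\qquad n^i=-\Pi_p\nabla v_i=\frac b{p_i}e_i+\gamma-(b+p\cdot\gamma)\mathbf 1$$

$$\beta_i=\frac{p_i}b\big(z_i+b-g(p_i)+p\cdot\gamma\big)$$

Then $\sum_i\beta_i=1$, $\sum_i\beta_in^i=z$ and $b\beta_i/p_i\ge\max(g(p_i),1/2)$. The function $\beta_in^i$ is bounded below by $-\frac32b\mathbf 1$. It satisfies (3), since $v_i$ is strictly convex. If $p_i\to0$, its $i$-th coordinate explodes. If $p_i$ stays away from zero and $p_j\to0$, then $\beta_i$ stays away from zero and its $j$-th coordinate explodes. It is therefore proper, and Lemma 1 (i) applies.

(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Suppose that $p^k_i\to0$ while $z_i(p^k)$ is bounded. After extracting a subsequence, we can find a positive continuous function $\rho$ of $\min_jp_j$ which tends to infinity when $p\to\partial$ and satisfies $\rho(p^k)=(p^k_i)^{-1/2}$. Let $d=\ell e_i-\mathbf 1$ and $q^k=p^k+\delta_kd$. Take $\delta_k>0$ so small that $q^k\in P$, that $q^k$ differs from all terms of the first sequence, and that $q^k_i$ and $q_i^k\rho(q^k)$ tend to zero.

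Let $\theta:P\to[0,1]$ be continuous, equal to $0$ at the $p^k$ and to $1$ at the $q^k$. Put

$$x(p)=\big(\min(z_j(p),\rho(p))\big)_j+\frac{\theta(p)}{p_i}e_i,\qquad z'=\Pi_px$$

As $p\cdot x$ is bounded, $z'$ belongs to $\mathcal Z$ and explodes with $z$. The sequence $z'_i(p^k)$ is bounded, and $q^k_i\,d\cdot z'(q^k)\to\ell-1$. This contradicts (6). ■

For $\ell=2$, condition (a) is the same as properness, so the textbook properties characterize the excess demands of strict consumers. For $\ell\ge3$, some ordinary economies violate (a), for instance CES economies with an elasticity of substitution greater than one. We therefore look for a condition which is also necessary. It is a revealed preference test on finite sets of prices, in the spirit of [2].

**Axiom (B).** *There exists a function $\rho:P\to R_+$, tending to infinity when $p\to\partial$, such that any nonempty finite set $F\subset P$ contains a point $p$ for which the following system in $y$ is solvable:*

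$$p\cdot y=0,\qquad q\cdot y\ge0\ \ (q\in F),\qquad-\mathbf 1\le y\le z(p)^++\mathbf 1,\qquad\|y\|\ge\rho(p)$$

For sets $F$ with one element, this is properness. The main step is to pass from finite sets to a continuous demand. Local barriers are patched together as in Richberg's approximation theorem ([10]).

**Lemma 3** *Let $N$ be an upper semicontinuous correspondence on $P$, with nonempty compact convex values $N(p)\subset p^\perp$ which are uniformly bounded below. Assume that $\min_{y\in N(p)}\|y\|\to\infty$ when $p\to\partial$. Assume also that any nonempty finite set $F\subset P$ contains a point $p$ such that some $y\in N(p)$ satisfies $q\cdot y\ge0$ for all $q\in F$.*

*Let $O\subset P\times R^\ell$ be an open set which contains the graph of $N$ and has convex sections $O(p)$. Then there exists a continuous function $\zeta$, with $\zeta(p)\in O(p)\cap p^\perp$, which satisfies (3) for some continuous $v$.*

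**Proof.** Interiors and boundaries are taken in the affine hull of $\Delta$. Let $K(p)$ be the convex cone of vectors having a positive multiple in $O(p)$. Its graph is open.

*Step 1: a chain of convex sets.* By applying the hypothesis repeatedly, we can order any finite set and choose $y_p\in N(p)$ so that $q\preceq p$ implies $q\cdot y_p\ge0$. By Tychonoff's theorem, such a linear order and such a choice exist on the whole of $P$. The sets

$$L(p)=\{q\in\Delta;\ q\cdot y_r\ge0\text{ for all }r\succeq p\}$$

form a chain of compact convex sets, and $p\in L(p)$.

Extend it to a maximal chain of nonempty compact convex subsets of $\Delta$. By maximality, that chain is closed for the Hausdorff metric and runs from a point to $\Delta$. It has no gap, since the Minkowski midpoint of two consecutive elements could be inserted. The mean width is continuous and strictly increasing along it. We may therefore write it as a continuous increasing family $(C_t)_{0\le t\le1}$.

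*Step 2: its normals.* Let $C$ belong to the chain and let $p\in C\cap P$. Let $n\ne0$ satisfy $p\cdot n=0$ and $q\cdot n\ge0$ on $C$. We claim that the ray $R_+n$ meets $N(p)$, which implies $n\in K(p)$.

Otherwise, by separation, some $d$ satisfies $d\cdot n<0<d\cdot y$ for all $y\in N(p)$. Adding a multiple of $p$, we may assume $\mathbf 1\cdot d=0$. For $r=p+sd$ with $s>0$ small, upper semicontinuity gives $p\cdot y_r=-s\,d\cdot y_r<0$, so $p\notin L(r)$. As $C$ and $L(r)$ are comparable, $r\in L(r)\subset C$. This contradicts $r\cdot n=s\,d\cdot n<0$.

*Step 3: local barriers.* The function $\tau(p)=\inf\{t;\ p\in\mathrm{int}\,C_t\}$ is upper semicontinuous on $P$, with values in $[0,1)$. Hence $\Omega=\{(q,t)\in P\times R;\ t>\tau(q)\}$ is open. By continuity of the chain, $p$ is a boundary point of $C_{\tau(p)}$.

Fix $p$. Choose $n\ne0$ with $p\cdot n=0$ and $q\cdot n\ge0$ on $C_{\tau(p)}$, and let $E_p=\{q\in C_{\tau(p)};\ q\cdot n=0\}$. For any $\varepsilon>0$ there is $\varepsilon'>0$, independent of $p$, such that

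$$E_p\cap P_\varepsilon\ne\emptyset\ \Rightarrow\ E_p\subset P_{\varepsilon'}\tag{8}$$

Indeed, by (1), we can choose $\varepsilon'$ so that $r\cdot y>0$ whenever $r\in P_\varepsilon$, $q\in P\setminus P_{\varepsilon'}$ and $y\in N(q)$. By Step 2, no such $q$ belongs to $E_p$ if some such $r$ does. As $E_p\cap P$ is dense in $E_p$, (8) follows. In particular, $E_p$ is a compact subset of $P$, and $n\in K(q)$ for all $q\in E_p$.

Let $\sigma(q)=-q\cdot n+\eta|q-p|^2$. Choose an open neighbourhood $V_p$ of $E_p$ with compact closure in $P$, and then a small $\eta>0$, such that:

- any $q\in V_p$ satisfies $q\le2r$ for some $r\in E_p$;
- $-\Pi_q\nabla\sigma(q)\in K(q)$ for all $q\in V_p$;
- $\sigma<0$ on $\partial V_p\cap C_{\tau(p)}$.

By compactness, there is $\delta\in(0,1-\tau(p))$ such that $\sigma\le-\delta$ on $\partial V_p\cap C_{\tau(p)+\delta}$. Let $h$ be a $C^1$ function with $h'>0$ and $h(+\infty)=+\infty$, such that

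$$-\delta<h(0)\le h(\tau(p))<0,\qquad h(\tau(p)+\delta)>\max_{\partial V_p}\sigma$$

Then $\sigma(q)<h(t)$ whenever $q\in\partial V_p$ and $t>\tau(q)$. For $t\ge\tau(p)+\delta$ this is the second condition, and otherwise $q\in C_{\tau(p)+\delta}$. Define

$$T_p(q,t)=c\,\big((\sigma(q)-h(t))^+\big)^2\ \text{ if }q\in V_p,\qquad T_p(q,t)=0\ \text{ otherwise}$$

On $\Omega$, this function is $C^1$ and locally convex in $q$. As $\sigma(p)=0$, we can choose $c$ so that $T_p(p,\tau(p))>1$. There are then a number $t_p$ and a neighbourhood $W_p$ of $p$ on which $\tau<t_p$ and $T_p(\cdot,t_p)>1$.

*Step 4: patching.* Select points $p$, finitely many in each $P_\varepsilon$, such that the $W_p$ cover $P$. By (8) and the first property of $V_p$, the corresponding sets $V_p$ form a locally finite family. Let $H$ be the sum of the corresponding functions $T_p$.

For each $q$, $H(q,t)$ exceeds $1$ for some $t>\tau(q)$ and vanishes for large $t$. Moreover, $\partial_tH<0$ at the points of $\Omega$ where $H>0$. Equation $H(q,v(q))=1$ therefore defines a $C^1$ function $v>\tau$. Its gradient is a positive combination of the gradients $\nabla\sigma(q)$ of the nonzero terms. Hence $m(q)=-\Pi_q\nabla v(q)$ belongs to $K(q)$.

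The function $H(\cdot,v(q))$ is strictly convex near $q$. Consequently, along any line, any critical point of $v$ is a strict local minimum. Let $q\ne p$ and $q\cdot m(p)\le0$, that is, $(q-p)\cdot\nabla v(p)\ge0$. Then $v$ exceeds $v(p)$ just after $p$ on the segment $[p,q]$, and it has no interior maximum on that segment. Hence $v(q)>v(p)$, and $m$ satisfies (3).

Finally, the numbers $\beta>0$ with $\beta m(p)\in O(p)$ form a nonempty interval, and each of them remains admissible near $p$. A partition of unity provides a continuous choice $\beta(p)$. Take $\zeta=\beta m$. ■

**Theorem 3** *For $z\in\mathcal Z$, the following are equivalent:*

*(a) $z$ satisfies axiom (B);*

*(b) $z-\zeta$ is bounded below for the excess demand $\zeta$ of some strict consumer;*

*(c) for some continuous $\lambda:P\to(0,1]$, $\lambda z$ is the excess demand of a countable economy of strict consumers.*

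*When they hold, one can take $\lambda=1$ on any given $P_\varepsilon$. One can take $\lambda=1$ on the whole of $P$ if $z(p)^-\to0$ when $p\to\partial$.*

**Proof.** (b) $\Rightarrow$ (a). Choose $c\ge1$ with $-c\mathbf 1\le\zeta\le z+c\mathbf 1$, and let $\rho=\|\zeta\|/c$. Given $F$, take the point $p\in F$ at which the consumer is best off, and $y=\zeta(p)/c$.

(a) $\Rightarrow$ (b). Decreasing $\rho$ if necessary, we may assume it continuous. Apply Lemma 3 to

$$N(p)=\{y\in p^\perp;\ -\mathbf 1\le y\le z(p)^++\mathbf 1,\ \ \mathbf 1\cdot y\ge\rho(p)-2\ell\}$$

$$O(p)=\{y;\ -2\cdot\mathbf 1\ll y\ll z(p)^++2\cdot\mathbf 1,\ \ \mathbf 1\cdot y>\rho(p)-2\ell-1\}$$

The resulting $\zeta$ belongs to $\mathcal Z$ and is proper, and $z-\zeta$ is bounded below. Lemma 1 (i) applies.

(c) $\Rightarrow$ (b). Let $\zeta$ be the excess demand of one consumer, and $\overline\omega$ the total endowment. Then $\zeta\le\lambda z+\overline\omega\le z+z^-+\overline\omega$.

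(b) $\Rightarrow$ (c). Let $\lambda:P\to(0,1]$ be continuous, equal to $1$ on $P_\varepsilon$ and to $\|\zeta\|^{-1/2}$ near the boundary. Then $\xi_0=\lambda\zeta$ is proper, and $\xi_0^-\to0$ when $p\to\partial$. Let $r_0=\lambda z$, or $r_0=z$ if $z^-\to0$. In both cases $(r_0-\xi_0)^-\to0$. In the second case, this follows from $z-\lambda\zeta=(1-\lambda)z+\lambda(z-\zeta)$.

Choose $\eta_0>0$ with $r_0\ge-\eta_0\mathbf 1$, and put $\eta_k=2^{-k}\eta_0$ and $\xi_k=2^{-k}\xi_0$. We construct functions $r_k\in\mathcal Z$ such that

$$r_k\ge-\eta_k\mathbf 1,\qquad(r_k-\xi_k)^-\to0\ \text{ when }p\to\partial\tag{9}$$

and such that $r_k-r_{k+1}$ is the excess demand of $\ell$ strict consumers, each with endowment $11\eta_k\mathbf 1$. This will prove (c): the total endowment is finite, and $r_k\to0$ pointwise by (9) and the Walras identity.

Given $r_k$, drop the index $k$. By (9), there is a compact set $Q\subset P$ outside which $r$, $r-\xi$ and $\xi$ are all at least $-\frac\eta4\mathbf 1$. Let $\chi:P\to[0,1]$ be continuous, equal to $1$ on $Q$ and to $0$ outside a compact set $Q'\supset Q$. By (1), there is a compact set $Q''\supset Q'$ such that $q\cdot\xi(p)>0$ for $q\in Q'$ and $p\notin Q''$. Let $\chi':P\to[0,1]$ be continuous, equal to $0$ on $Q''$ and to $1$ near the boundary.

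Write $r=\sum_i\zeta^i$ as in the proof of Theorem 1, and put

$$\varphi^i=\chi\zeta^i+\frac{\chi'\xi}{2\ell}$$

This function is proper, and $\varphi^i\ge-10\eta\mathbf 1$. The correspondence $N=\{\varphi^i\}$ satisfies the hypothesis of Lemma 3 on finite sets. If $F\subset Q'$, take a point which maximizes $v_i$ on $F$. Otherwise, take the point of $F\setminus Q'$ at which the consumer in (b) is best off.

By Lemmas 3 and 1, some strict consumer with endowment $11\eta\mathbf 1$ has an excess demand within distance $\eta\min_jp_j/(4\ell)$ of $\varphi^i(p)$ at each $p$. Subtracting these $\ell$ excess demands from $r$ leaves

$$r_{k+1}=(1-\chi)r-\frac{\chi'\xi}2+w,\qquad|w(p)|\le\frac\eta4\min_jp_j$$

The function $r_{k+1}-w$ vanishes on $Q$ and equals $(1-\chi)r$ on $Q''$. Outside $Q''$, it is a convex combination of $r$ and $r-\xi$. Hence $r_{k+1}\ge-\frac\eta2\mathbf 1$. Near the boundary, $r_{k+1}-\xi/2=r-\xi+w$. Thus (9) holds for $k+1$. ■

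Axiom (B) is stronger than properness when $\ell\ge3$. In example (7), replace $x_2$ by $(p_1-4p_2)^2/(p_2(p_1+p_2)^2)$. The function remains proper. At $p=(s,s,\dots)$, only $y_2$ can be large, so $q\cdot y<0$. At $q=(2s,s/2,\dots)$, only $y_1$ can be large, so $p\cdot y<0$. The axiom fails on $F=\{p,q\}$ for small $s$.

To show that Theorem 3 is sharp, and to count consumers, we use an explicit family.

**Lemma 4** *Let $g(p)=\sum_h\phi_h(p\cdot\nu^h)\nu^h$ be a finite sum, where the $\nu^h$ are nonzero nonnegative vectors which include $e_1,\dots,e_\ell$. Let the $\phi_h$ be continuous, positive and strictly decreasing on $(0,\infty)$, with $\phi_h(0^+)=\infty$. Put $\hat g=g/\|g\|$. Then $p\cdot\hat g(p)\to0$ when $p\to\partial$. If $\beta>0$ is continuous, tends to infinity when $p\to\partial$, and keeps $\beta\,p\cdot\hat g$ bounded, then $\beta\,\Pi_p\hat g$ is the excess demand of a strict consumer.*

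**Proof.** For any $s>0$, the terms with $p\cdot\nu^h\ge s$ have a bounded contribution to $p\cdot g$. The others contribute $O(s\|g\|)$. As $\|g\|\to\infty$, the first claim follows. The function $\beta\Pi_p\hat g=\beta\hat g+O(1)$ is proper and bounded below. It satisfies (3), because $-g$ is the gradient of a strictly convex function. Lemma 1 (i) applies. ■

Return to the original example (7). Take $g=(p_1^{-1/2},p_2^{-1},\dots,p_\ell^{-1})$ and $\beta=\min_j(x_j+1)/\hat g_j$. For $j\ge2$, we have $x_j/\hat g_j=\|g\|/10$. If $p_1\le p_2/2$, then $x_1/\hat g_1\ge\|g\|/9$. If $p_1>p_2/2$, then $1/\hat g_1\ge(\|g\|/2)^{1/2}$. Hence $\beta\to\infty$ and $\beta\hat g\le x+\mathbf 1$, so that $z$ satisfies (b).

By Lemma 2, however, $z$ itself is not the excess demand of any economy of strict consumers. By the same lemma, no $\lambda z$ with $0<\lambda\le1$ is that of a finite one. Neither the factor $\lambda$ nor the infinity of consumers can therefore be removed from (c).

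In Debreu's theorem, $\ell$ consumers always suffice. On the whole simplex no such bound exists, even among the functions generated by finite economies.

**Theorem 4** *Let $\ell\ge4$. For any $m\ge1$, there exists a function on $P$ which is the excess demand of $m$ strict consumers, but not of fewer strict consumers.*

**Proof.** We use prices at which only good 3 explodes to pin down the direction of every consumer's trade at $m$ other prices. These $m$ directions are pairwise incompatible with the weak axiom.

In $R^3$, let $b^t=(-t,t^2,1)$ for $t=2,\dots,2m+1$. For $j=1,\dots,m$, let $\nu^j$ be the positive multiple of $(4j+1,1,2j(2j+1))$ with $|\nu^j|=1$. The product $\nu^j\cdot b^t$ has the sign of $(t-2j)(t-2j-1)$. It vanishes for $t=2j,2j+1$ and is positive otherwise. Put

$$c^j=w+\nu^j,\qquad a^t=c^j+Mb^t\quad(t=2j,\,2j+1)$$

Choose $M$ large, and then $w\in R^3$ such that all these points are positive. For all $t$, all $j$ and all $i\ne j$,

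$$a^t_3>c^j_3,\qquad\nu^j\cdot a^t\ge\nu^j\cdot c^j,\qquad\nu^j\cdot(c^i-c^j)<0\tag{10}$$

Let $s_1>0$ be small and $0<s_{k+1}<s_k^3$. For $x\in R^3$, let $\pi_k(x)$ be the price vector whose first three coordinates are $s_kx$ and whose other coordinates are equal. The points of stage $k$ are

$$p^j_k=\pi_k(c^j),\qquad q^t_k=\pi_k(a^t+k^{-1}e_3)$$

Complete the $\nu^j$ by zeros. By (10), $\nu^j\cdot q^t_k>\nu^j\cdot p^j_k$ for all $t$. The stages live on separated scales, so there exist functions $\phi$ and $\psi_j$, of the type considered in Lemma 4, such that:

- $\phi(p_3)\in[s_k^{-2},2s_k^{-2}]$ at all points of stage $k$;
- $\psi_j(\nu^j\cdot q^t_k)\in[s_k^{-1},2s_k^{-1}]$ for all $t$;
- $\psi_j(\nu^j\cdot p^j_k)=s_k^{-3}$.

Put

$$g^j(p)=(p_1^{-1},\dots,p_\ell^{-1})+\phi(p_3)e_3+\psi_j(p\cdot\nu^j)\nu^j$$

Then $\hat g^j(q^t_k)=e_3+O(s_k)$ and $\hat g^j(p^j_k)\to\nu^j/\|\nu^j\|$.

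Let $\beta(p)\ge1$ be the smaller of $1/\min_ip_i$ and $1/\max_jp\cdot\hat g^j(p)$. It tends to infinity when $p\to\partial$. Choose continuous functions $\beta_j$ with $\sqrt\beta\le\beta_j\le\beta$, equal to $\beta$ at the $p^j_k$ and to $\sqrt\beta$ at the $p^i_k$ for $i\ne j$. By Lemma 4, $z=\sum_j\beta_j\Pi_p\hat g^j$ is the excess demand of $m$ strict consumers. All coordinates of $z(q^t_k)$ but the third are bounded, and

$$z(p^j_k)/\beta(p^j_k)\to\nu^j/\|\nu^j\|\tag{11}$$

Let $z=\sum_h\zeta^h$ be any finite decomposition into strict consumers. Each $\zeta^h$ lies between $-c\mathbf 1$ and $z+c\mathbf 1$ for some constant $c$. All coordinates of $\zeta^h(q^t_k)$ but the third are therefore bounded, and the third explodes by properness. The first inequality in (10) gives, for large $k$,

$$p^j_k\cdot\zeta^h(q^t_k)=(p^j_k-q^t_k)\cdot\zeta^h(q^t_k)<0$$

By (2), $(q^t_k-p^j_k)\cdot\zeta^h(p^j_k)>0$.

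Along a subsequence, $\zeta^h(p^j_k)/\beta(p^j_k)$ tends to a vector $y^{h,j}\ge0$. By (11), $\sum_hy^{h,j}=\nu^j/\|\nu^j\|$, so these vectors lie in $R^3$. Dividing the last inequality by $s_k\beta(p^j_k)$ gives $b^t\cdot y^{h,j}\ge0$ for $t=2j,2j+1$. As the sum over $h$ is zero, all these products vanish. Each $y^{h,j}$ is thus a nonnegative multiple of $\nu^j$.

For each $j$, choose a consumer $h(j)$ with $y^{h(j),j}\ne0$. If $h(i)=h(j)=h$ with $i\ne j$, the third inequality in (10) makes both $p^i_k\cdot\zeta^h(p^j_k)$ and $p^j_k\cdot\zeta^h(p^i_k)$ negative for some large $k$. This contradicts (2). There are therefore at least $m$ consumers. ■

The limit $\varepsilon\to0$ thus separates two notions of rationality that Debreu's theorem does not distinguish. With convex preferences, one economy reproduces all the truncated programmes attached in [1] to an arbitrary complementarity problem (Corollary 1), so their economic form alone says nothing about their limit. With strictly convex preferences, the limit carries revealed preference information, including a lower bound on the size of the economy. For $\ell\ge3$, the above results do not give an intrinsic description of the functions generated exactly by finitely many strict consumers. They also leave open whether the number of strict consumers required is bounded when $\ell=3$.
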